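# A 3-Approximation for Strong Connectivity with Orientation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum cost strongly connected subgraph problem with *orientation constraints*. The input is a digraph with nonnegative arc costs and disjoint pairs of opposite arcs, and a solution may use at most one arc from each pair. Khanna, Naor and Shepherd gave a 4-approximation algorithm. Inserting the best known algorithms for their two subproblems lowers the ratio to about 3.49. We give a deterministic, combinatorial 3-approximation algorithm. It buys one arborescence, and then obtains the opposite connectivity and the orientation constraints together, at no more than twice the optimal cost. In particular, the ratio is 2 when the arcs of cost zero contain a spanning in- or out-arborescence.

## 1 Introduction

We study the design of a strongly connected network in which some connections can be operated in either direction, but not in both. Two classical problems are involved.

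(A) Given a digraph with arc costs, find a cheapest strongly connected spanning subgraph.

(B) Given an undirected graph with edge costs, find a cheapest spanning subgraph that has a strongly connected orientation, that is, a cheapest 2-edge connected spanning subgraph.

Khanna, Naor and Shepherd [8] introduced the following common generalization, in which the two directions of a connection may have different costs.

INPUT: A digraph $D=(V,A)$, possibly with parallel arcs, a cost function $c:A\to\mathbb{Q}_{\ge 0}$, and a collection $\mathcal E$ of disjoint *constrained pairs* $\{a,a^-\}$, each consisting of two opposite arcs.

GOAL: Find a minimum cost set $A'\subseteq A$ such that $(V,A')$ is strongly connected and $A'$ contains at most one arc of each pair in $\mathcal E$.

We call such a set *feasible* and write OPT for the minimum cost.

The 4-approximation algorithm of [8] has two stages. The first solves (A) approximately and ignores $\mathcal E$. The second repairs the violated constraints by solving a weighted tree augmentation problem. If the two subproblems have approximation ratios $\alpha$ and $\beta$, the resulting ratio is $\alpha+\beta$. The values $\alpha=\beta=2$ are due to Frederickson and JáJá [4].

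Both values have since been improved. Traub and Zenklusen [11] obtained $\beta=1.5+\varepsilon$, and Cohen-Addad, Drygala, Klein and Svensson [2] obtained $\beta=1.49$. Hajiaghayi and Yun [6] obtained $\alpha=2-\varepsilon'$ with $\varepsilon'=2^{-3\cdot 10^{11}}$. Together these give a ratio just below 3.49, the best that we know to follow from the literature.

The unweighted problem has also been studied under the name *twinless strong connectivity*; see [7]. For higher connectivity, Singh and Végh [10] showed that the natural relaxation has integrality gap $\Omega(|V|)$ already for 2-arc-connectivity.

### 1.1 Our Problem

A solution has to meet three demands. Every node must reach a root $r$, every node must be reachable from $r$, and no cut may depend on both arcs of one pair. The algorithm of [8] pays separately for each, and the three bounds are OPT, OPT and $\beta\cdot\mathrm{OPT}$. Even an exact algorithm for tree augmentation, which is NP-hard, would only bring this sum down to $3\cdot\mathrm{OPT}$.

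We treat the last two demands as one problem. Given an in-arborescence $T$, we look for a cheap set of arcs that makes every node reachable from $r$ and also puts every edge of $T$ on an undirected cycle. This problem contains both the minimum cost arborescence problem and weighted tree augmentation.

### 1.2 Our Results

Our main result is a deterministic 3-approximation algorithm for arbitrary nonnegative costs (Theorem 3). More precisely, from any spanning in-arborescence $T$ we construct a feasible solution of cost at most $c(T)+2\cdot\mathrm{OPT}$. If the arcs of cost zero contain a spanning in- or out-arborescence, the ratio is therefore 2; the two-stage method gives 2.49 in that case. These guarantees are relative to the integer optimum, and we make no claim about the integrality gap. Section 5 shows that the analysis of the factor 3 is tight.

The proof uses a relaxation in which an arc is paid for once at its head and once at its tail. We construct a true solution that costs no more than the optimum of this relaxation. To do so, we run a primal-dual arborescence algorithm inside a dynamic program over the subtrees of $T$. The two are compatible for the following reason. If a dual set overlaps a subtree, and neither contains the other, then the arborescence itself puts the edge above that subtree on a cycle. Otherwise the inside of the subtree can be replaced without affecting what is paid outside it.

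Several ingredients are classical. The dual growth procedure and Lemma 2 come from Edmonds [3] and Fulkerson [5]. Charging the two ends of an arc separately underlies the tree augmentation algorithms of [4, 9], and dynamic programming over vertical tree paths is standard for that problem. The final orientation step is due to Boesch and Tindell [1] and is used in [8], whose Lemma 7 is the model for our Lemma 4. The new part is the combined procedure of Section 4.

## 2 Preliminaries

Let $n=|V|\ge 2$. An arc *enters* a set $S$ if its head is in $S$ and its tail is not, and it *leaves* $S$ in the opposite case. For an arc set $F$, let $F[S]$ be the set of its arcs with both ends in $S$. A family of sets is *laminar* if any two members are disjoint or nested.

In an *out-arborescence* the root reaches every node, and in an *in-arborescence* every node reaches the root. Suppose that an out-arborescence $B$ enters a set $S$ exactly once and its root is not in $S$. Then $B[S]$ is an out-arborescence spanning $S$, rooted at the head of the entering arc.

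The *underlying graph* $G(F)$ of $F\subseteq A$ is the undirected multigraph on $V$ with one edge for each pair of $\mathcal E$ that meets $F$, and one edge for each arc of $F$ that belongs to no pair. We include proofs of the following two known facts.

**Lemma 1** ([1]) *If $(V,F)$ is strongly connected and $G(F)$ is 2-edge connected, then a feasible subset of $F$ can be found in polynomial time.*

**Proof:** Suppose that $F$ contains both arcs $a=(u,v)$ and $a^-=(v,u)$ of a pair. Deleting one of them does not change $G(F)$, so it suffices to show that one can be deleted without destroying strong connectivity.

If not, there is a set $X$ that $F$ leaves only by $a$, and a set $Y$ that $F$ enters only by $a^-$. Thus $u\in X\cap Y$ and $v\notin X\cup Y$. An arc of $F$ leaving $X\setminus Y$ must leave $X$ or enter $Y$, but neither $a$ nor $a^-$ has its tail in $X\setminus Y$. Hence $X\setminus Y=\emptyset$. Likewise no arc of $F$ enters $Y\setminus X$, so $X=Y$. The pair $\{a,a^-\}$ is then a bridge of $G(F)$, a contradiction. □

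Consequently an instance has a feasible solution if and only if $D$ is strongly connected and $G(A)$ is 2-edge connected. We assume that this holds.

**Lemma 2** ([3, 5]) *Let $(U,K)$ be a digraph in which a node $x$ reaches every node. Let $\mathcal M$ be a laminar family of subsets of $U$, each inducing a strongly connected subgraph. In polynomial time one can find a spanning out-arborescence rooted at $x$ that enters each member of $\mathcal M$ exactly once, except for the members containing $x$, which it does not enter.*

**Proof:** We use induction on $|U|$ and may assume $U\notin\mathcal M$. Contract the maximal members of $\mathcal M$, and take an out-arborescence of the contracted digraph rooted at the image of $x$. Apply induction inside each maximal member $S$. The root used there is $x$ if $x\in S$, and otherwise the head of the chosen arc entering $S$. The union of these arborescences has the required property. □

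## 3 Strong Connectivity

In this section we prove the main theorem, using a subroutine that is developed in Section 4.

**Theorem 3** *Given a feasible instance with nonnegative costs and a spanning in-arborescence $T$ of $D$, a deterministic polynomial time algorithm finds a feasible solution of cost at most $c(T)+2\cdot\mathrm{OPT}$. In particular, the minimum cost strongly connected subgraph problem with orientation constraints has a 3-approximation algorithm.*

Reversing all arcs gives the same statement for an out-arborescence.

Let $r$ be the root of $T$. For $v\ne r$, let $t_v=(v,p(v))$ be the *tree arc* from $v$ to its parent. If $t_v$ belongs to a pair of $\mathcal E$, we call its partner $t_v^-=(p(v),v)$ a *reverse arc*. All arcs other than tree arcs and reverse arcs are *links*. Let $d$ be the cost function that is zero on $T$ and agrees with $c$ elsewhere.

Let $V_v$ be the set of descendants of $v$ in $T$, including $v$. A link *crosses* $v$ if it has exactly one end in $V_v$. We use the following observation throughout: apart from links, only $t_v$ leaves $V_v$, and only $t_v^-$ (if it exists) enters $V_v$.

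A *subproblem* is a pair of nodes $(w,q)$ with $q\in V_w$. A node $v\in V_w$ is *exposed* in $(w,q)$ if $q\notin V_v$. Thus $w$ is not exposed, and every descendant of an exposed node is exposed. The intended meaning is that a link from $q$ to the outside of $V_w$ has already been bought; such a link crosses all nodes of $V_w$ that are not exposed. In $(r,r)$, every node other than $r$ is exposed.

A *completion* for $(w,q)$ is a set $F$ of arcs with tails in $V_w$ such that:

1. Every node of $V_w$ is reachable from $w$ in $F[V_w]$.
2. Every exposed node is crossed by a link of $F$.

A *split solution* for $(w,q)$ is a pair $(B,Z)$ such that:

1. $B\subseteq A[V_w]$ is an out-arborescence spanning $V_w$ and rooted at $w$.
2. $Z$ is a set of links with tails in $V_w$.
3. For every exposed node $v$, a link of $B$ enters $V_v$ or a link of $Z$ leaves $V_v$.

The cost of a split solution is $d(B)+d(Z)$, so an arc in both sets is paid for twice. Let $\sigma(w,q)$ be the minimum of this cost, or $\infty$ if there is no split solution.

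The algorithm is as follows.

1. If $T$ is not given, choose any root $r$ and let $T$ be a minimum cost in-arborescence. Every feasible solution contains an in-arborescence rooted at $r$, so $c(T)\le\mathrm{OPT}$.

2. Compute a completion $F$ for $(r,r)$ with $d(F)\le\sigma(r,r)$ (see Theorem 6). We have $\sigma(r,r)\le 2\cdot\mathrm{OPT}$ (see Lemma 4).

3. Return a feasible subset of $T\cup F$ (see Lemma 5). Its cost is at most $c(T)+d(F)\le c(T)+2\cdot\mathrm{OPT}$.

Theorem 3 therefore follows from the next two lemmas and Theorem 6.

**Lemma 4** $\sigma(r,r)\le 2\cdot\mathrm{OPT}$.

**Proof:** Let $A^*$ be an optimal solution. Let $B\subseteq A^*$ be a spanning out-arborescence rooted at $r$, and let $Z$ be the set of links in $A^*$. Suppose that $v\neq r$ and no link of $B$ enters $V_v$. Then $t_v^-$ exists and belongs to $B$, so the orientation constraint gives $t_v\notin A^*$. Some arc of $A^*$ leaves $V_v$, and it must be a link. Hence $(B,Z)$ is a split solution, and its cost is at most $2c(A^*)$. □

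**Lemma 5** *If $F$ is a completion for $(r,r)$, then a feasible subset of $T\cup F$ can be found in polynomial time.*

**Proof:** Every node reaches $r$ in $T$ and is reachable from $r$ in $F$. In $G(T\cup F)$, the edges of $G(T)$ form a spanning tree, and links correspond to edges outside this tree. The tree edge above each $v\ne r$ lies on a cycle, because a link of $F$ crosses $v$. Thus $G(T\cup F)$ is 2-edge connected, and Lemma 1 applies. □

## 4 Completions

We now show that a completion can be found at no more than the cost of the best split solution.

**Theorem 6** *There is a deterministic polynomial time algorithm that, for every subproblem $(w,q)$, either finds a completion $F(w,q)$ with $d(F(w,q))\le\sigma(w,q)$ or reports failure. It reports failure only if $\sigma(w,q)=\infty$.*

We solve the subproblems $(w,q)$ in a postorder of $w$, so that descendants come first. Let $\varphi(w,q)=d(F(w,q))$, with $\varphi(w,q)=\infty$ in case of failure. Fix a subproblem $(w,q)$ and write $U=V_w$. We assume inductively that the theorem holds for all subproblems $(v,q')$ with $v\in U-w$.

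For $v\in U-w$, define
$$h(v)=\min\{\,d(\ell)+\varphi(v,q') : \ell \text{ is a link leaving } V_v \text{ and } q' \text{ is its tail}\,\},$$
where the minimum of the empty set is $\infty$. If $h(v)$ is finite, let $H_v=F(v,q')\cup\{\ell\}$ for a minimizing link $\ell$.

The set $H_v$ has $d$-cost at most $h(v)$, its arcs have their tails in $V_v$, and $v$ reaches all of $V_v$ in $H_v[V_v]$. Moreover, *every* node $u\in V_v$ is crossed by a link of $H_v$: by $\ell$ if $q'\in V_u$, and by a link of $F(v,q')$ otherwise.

For a set of links $Z$, let $Z_v$ consist of those with tails in $V_v$.

**Lemma 7** *Let $(B,Z)$ be a split solution for $(w,q)$, and let $v$ be an exposed node such that no link of $B$ enters $V_v$. Then $h(v)\le d(B[V_v])+d(Z_v)$.*

**Proof:** The arborescence $B$ enters $V_v$ only by $t_v^-$, so $B[V_v]$ is an out-arborescence spanning $V_v$ and rooted at $v$. Some link $\ell\in Z$ leaves $V_v$; let $q'$ be its tail. We claim that $(B[V_v],Z_v-\ell)$ is a split solution for $(v,q')$.

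Let $u$ be exposed in $(v,q')$. As a descendant of $v$, it is also exposed in $(w,q)$. If a link of $B$ enters $V_u$, that link does not enter $V_v$, and so it belongs to $B[V_v]$. Otherwise a link of $Z$ leaves $V_u$. It belongs to $Z_v$, and it differs from $\ell$ because $q'\notin V_u$. This proves the claim. By induction,
$$h(v)\le d(\ell)+\sigma(v,q')\le d(B[V_v])+d(Z_v). \qquad □$$

We now describe the dual growth procedure. It works in the digraph $(U,A[U])$. It maintains a family $\mathcal L$ of subsets of $U-w$ with variables $y_S\ge0$, and a set $W$ of exposed nodes with variables $\pi_v\ge 0$. Both $\mathcal L$ and $W$ are initially empty, and all variables start at zero.

The variable $y_S$ *charges* every arc entering $S$. The variable $\pi_v$ charges every *link* entering $V_v$; it does not charge $t_v^-$. The *reduced cost* $\bar d(a)$ is $d(a)$ minus the sum of the variables charging $a$. An arc is *tight* if its reduced cost is zero. For $v\in U$, put
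$$Y(v)=\sum_{S\in\mathcal L,\ S\subseteq V_v-v}y_S+\sum_{u\in W\cap V_v}\pi_u .$$
In particular, $Y(w)$ is the sum of all variables.

The procedure has one *stage* for each $v\in U$, in postorder. Stage $v$ consists of the following steps.

1. While the digraph of tight arcs on $U$ has a strongly connected component $S\subseteq V_v-v$ that no tight arc enters, add $S$ to $\mathcal L$ and raise $y_S$ until an arc entering $S$ becomes tight. If no arc enters $S$, report failure.

2. If $v$ is exposed and no tight link enters $V_v$, add $v$ to $W$. Raise $\pi_v$ until a link entering $V_v$ becomes tight or $Y(v)\ge h(v)$, whichever happens first. If the inequality already holds, $\pi_v$ stays zero. If no link enters $V_v$ and $h(v)=\infty$, report failure.

3. If $v$ is exposed and some tight link now enters $V_v$, record one such link as $g_v$.

A variable is raised only while none of the arcs it charges is tight. Hence reduced costs remain nonnegative and tight arcs remain tight. In particular, the tree arcs in $A[U]$ are always tight.

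A failure in Step 1 means that there is no out-arborescence rooted at $w$. A failure in Step 2 excludes a split solution by Lemma 7. In both cases $\sigma(w,q)=\infty$, so we assume from now on that no failure occurs.

Let $\mathcal M=\mathcal L\cup\{V_v:v\in W\}$. We say that $V_v$ is added to $\mathcal M$ when $v$ is added to $W$.

**Lemma 8** *At the end of the procedure the following hold.*

(i) *The node $w$ reaches all of $U$ by tight arcs.*

(ii) *The family $\mathcal M$ is laminar. Each member avoids $w$, contains all descendants of its nodes, and induces a strongly connected subgraph of tight arcs.*

(iii) *If $v\in W$, then each $S\in\mathcal L$ is contained in $V_v-v$, contains $V_v$, or is disjoint from $V_v$.*

(iv) *If $\pi_v>0$, then $Y(v)\le h(v)$. If $v$ is exposed and $g_v$ is undefined, then $v\in W$ and $Y(v)\ge h(v)$.*

(v) *If $g_v$ is defined, it enters no member of $\mathcal M$ that properly contains $V_v$.*

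**Proof:** Every node is reachable by tight arcs from a strongly connected component that no tight arc enters. After Step 1 of stage $v$, no such component lies in $V_v-v$. Thus every node of $V_v-v$ is reachable by tight arcs from a node outside $V_v-v$. Taking $v=w$ gives (i).

Suppose that $v$ is then added to $W$. No tight link enters $V_v$, so every tight arc entering $V_v-v$ has tail $v$. Hence $v$ reaches all of $V_v$ by tight arcs inside $V_v$. Together with the tree arcs, these make $V_v$ strongly connected. A set added to $\mathcal L$ is strongly connected by definition. No tree arc enters it, so it contains all descendants of its nodes. No member of $\mathcal M$ contains $w$, by construction.

A set added to $\mathcal L$ is a strongly connected component at that time. It therefore contains each earlier member of $\mathcal M$ or is disjoint from it. Next consider the moment when $V_v$ is added in Step 2. Each earlier member lies in $V_v-v$, or in $V_u$ for a node $u$ preceding $v$ in postorder. It is therefore contained in $V_v-v$ or disjoint from $V_v$. This proves (ii) and (iii).

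For $v\in W$, the same argument shows that no subset of $V_v-v$ is added after stage $v$. Thus $Y(v)$ does not change after that stage, and (iv) follows from the stopping rule of Step 2.

Finally, a member of $\mathcal M$ that properly contains $V_v$ can be added only after stage $v$. At that time $g_v$ is a tight link, and no tight link enters a set when it is added. This proves (v). □

The next lemma is used in both the lower and the upper bound. Let $B\subseteq A[U]$ be a spanning out-arborescence rooted at $w$. Call $R\subseteq W$ *isolated for $B$* if the sets $V_v$, $v\in R$, are pairwise disjoint and no link of $B$ enters any of them. Given such a set, define
$$B^\circ=B\setminus\bigcup_{v\in R}B[V_v],\qquad W^\circ=W\setminus\bigcup_{v\in R}V_v,$$
and let $\mathcal L^\circ$ consist of the members of $\mathcal L$ that lie in none of the sets $V_v-v$, $v\in R$. By the definition of $Y$,
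$$\sum_{S\in\mathcal L^\circ}y_S+\sum_{u\in W^\circ}\pi_u=Y(w)-\sum_{v\in R}Y(v). \tag{1}$$

**Lemma 9** *Let $R$ be isolated for $B$. Let $k_S$ be the number of arcs of $B$ entering $S$, and let $k'_u$ be the number of links of $B$ entering $V_u$. Then*
$$d(B^\circ)=\bar d(B^\circ)+\sum_{S\in\mathcal L^\circ}k_S\,y_S+\sum_{u\in W^\circ}k'_u\,\pi_u. \tag{2}$$

**Proof:** Let $v\in R$. The only arc of $B^\circ$ with its head in $V_v$ is $t_v^-$. This arc is not a link and its head is $v$, so no variable counted in $Y(v)$ charges an arc of $B^\circ$.

On the other hand, each $S\in\mathcal L^\circ$ contains $V_v$ or is disjoint from it, by Lemma 8(iii). The same holds for $V_u$ when $u\in W^\circ$. So the variables on the left of (1) charge no arc of $B[V_v]$. Summing the definition of the reduced cost over $B^\circ$ gives (2). □

**Lemma 10** $Y(w)\le\sigma(w,q)$.

**Proof:** Let $(B,Z)$ be a split solution. Consider the nodes $v\in W$ such that $\pi_v>0$ and no link of $B$ enters $V_v$. Let $R$ consist of those among them for which $V_v$ is maximal. Then $R$ is isolated for $B$, and $k'_u\ge1$ for every $u\in W^\circ$ with $\pi_u>0$. Also $k_S\ge1$ for every $S\in\mathcal L$, since $w\notin S$. Equations (1) and (2) give
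$$d(B^\circ)\ge Y(w)-\sum_{v\in R}Y(v).$$
For $v\in R$, Lemma 8(iv) and Lemma 7 give
$$d(B[V_v])+d(Z_v)\ge h(v)\ge Y(v).$$
The sets $Z_v$, $v\in R$, are disjoint. Adding these inequalities yields $d(B)+d(Z)\ge Y(w)$. □

It remains to construct a completion of cost at most $Y(w)$. Call a spanning out-arborescence of $U$ rooted at $w$ *good* if all its arcs are tight and it enters each member of $\mathcal M$ exactly once. Lemmas 2 and 8 provide a good arborescence. It may leave exposed nodes uncrossed, and the following exchange deals with those for which $g_v$ is defined.

**Lemma 11** *Let $B$ be good. Let $v$ be an exposed node that is crossed by no link of $B$, and suppose that $g_v$ is defined. Then one can find in polynomial time a good arborescence $B'$ that contains $g_v$ and is obtained from $B$ by replacing $t_v^-$ and $B[V_v]$ with arcs whose heads lie in $V_v$.*

**Proof:** The arborescence $B$ enters $V_v$ only by $t_v^-$. It cannot also contain $t_v$, since the two arcs form a cycle. Thus $t_v^-$ is the only arc of $B$ with exactly one end in $V_v$. It follows that $B[V_v]$ and $B[U\setminus V_v]$ are out-arborescences spanning these two sets, rooted at $v$ and $w$ respectively.

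Suppose that $S\in\mathcal M$ meets both $V_v$ and $U\setminus V_v$. Since $B$ enters $S$ once, $B[S]$ is an arborescence spanning $S$, and so it contains $t_v^-$. Hence $v,p(v)\in S$, and Lemma 8(ii) gives $V_v\subsetneq S$. Every member of $\mathcal M$ is therefore of one of three kinds: contained in $V_v$, disjoint from $V_v$, or containing $V_v\cup\{p(v)\}$.

The arcs of $B[V_v]$ and $T[V_v]$ are tight and make $V_v$ strongly connected. Let $x$ be the head of $g_v$. Apply Lemma 2 to the tight arcs inside $V_v$, with root $x$ and the members of the first kind, and let $B_x$ be the resulting arborescence. Then
$$B'=B[U\setminus V_v]\cup\{g_v\}\cup B_x$$
is a spanning out-arborescence of tight arcs rooted at $w$.

A member of the first kind is entered exactly once: by $g_v$ if it contains $x$, and by an arc of $B_x$ otherwise. The arcs entering a member of the second kind have not changed. A member of the third kind is entered by none of the removed arcs and by no arc of $B_x$. By Lemma 8(v), it is not entered by $g_v$ either. Thus $B'$ is good. □

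**Lemma 12** *A completion for $(w,q)$ of $d$-cost at most $Y(w)$ can be found in polynomial time.*

**Proof:** Start with a good arborescence $B$ and $R=\emptyset$. Scan the exposed nodes in preorder, skipping all descendants of nodes already in $R$. At a node $v$, do the following.

- If a link of $B$ crosses $v$, do nothing.
- Otherwise, if $g_v$ is defined, update $B$ by Lemma 11.
- Otherwise, add $v$ to $R$.

An exchange at a node $u$ removes only links with both ends in $V_u$. Such links cross only proper descendants of $u$, and these come after $u$ in preorder. So a scanned node that is not put in $R$ is crossed by a link of $B$ from then on.

After $v$ is put in $R$, all further exchanges take place at nodes $u$ with $V_u\cap V_v=\emptyset$. They do not change the arcs with heads in $V_v$. By Lemma 8(iv), each $v\in R$ belongs to $W$ and satisfies $h(v)\le Y(v)<\infty$. Hence the final set $R$ is isolated for the final arborescence $B$, and we may define
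$$F=B^\circ\cup\bigcup_{v\in R}H_v .$$

We check that $F$ is a completion. All its arcs have their tails in $U$. A path of $B$ starting at $w$ can enter a set $V_v$, $v\in R$, only at $v$. Its portion inside $V_v$ can be replaced by a path in $H_v[V_v]$. So $w$ reaches all of $U$ in $F[U]$.

An exposed node that lies in $V_v$ for some $v\in R$ is crossed by a link of $H_v$. Any other exposed node is crossed by a link of $B$. That link belongs to $B^\circ$, because a link of $B[V_v]$ crosses only nodes of $V_v$.

Finally, $B$ is good, so in (2) we have $\bar d(B^\circ)=0$, $k_S=1$ and $k'_u\le1$. Using (1),
$$d(F)\le Y(w)-\sum_{v\in R}Y(v)+\sum_{v\in R}h(v)\le Y(w). \qquad □$$

**Proof of Theorem 6** If the procedure fails, then $\sigma(w,q)=\infty$, as noted above. Otherwise Lemmas 10 and 12 give a completion of cost at most $Y(w)\le\sigma(w,q)$. This completes the induction.

There are at most $n^2$ subproblems. In each, a set is added to $\mathcal L$ at most once, since a tight arc enters it afterwards. By laminarity, $O(n)$ variables are raised, and there are at most $n$ exchanges. The algorithm only adds, subtracts and compares numbers. Each variable is an integer combination of the arc costs and is at most $2d(A)$, so all numbers have polynomial size. □

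## 5 Tightness

We conclude with an example showing that the factor 3 cannot be lowered for this algorithm when ties are broken arbitrarily. The nodes are $r$ and $u_i,v_i$ for $1\le i\le k$, and we write $u_{k+1}=r$. For each $i$ there is a constrained pair $\{(u_i,v_i),(v_i,u_i)\}$ of cost zero. There are also four unconstrained arcs of cost one:
$$(r,u_i),\qquad (u_i,r),\qquad (v_i,u_{i+1}),\qquad \text{and a second arc } \ell_i \text{ from } v_i \text{ to } u_i .$$
The cycle $r,u_1,v_1,u_2,\dots,v_k,r$ shows that $\mathrm{OPT}\le k+1$.

Every spanning arborescence costs at least $k$, so the algorithm may take $T$ to consist of the arcs $(u_i,r)$ and the zero cost arcs $(v_i,u_i)$. Then $h(v_i)=h(u_i)=1$, and it may choose $H_{v_i}=\{\ell_i\}$. In subproblem $(r,r)$ it sets $\pi_{v_i}=1$, $\pi_{u_i}=0$ and $y_{\{u_i,v_i\}}=1$. The arcs $(r,u_i)$ and $(u_i,v_i)$ form a good arborescence, and the scan puts every $v_i$ in $R$. The output contains all the arcs $(r,u_i)$, $(u_i,r)$ and $\ell_i$, so its cost is $3k$.

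The loss in this example comes from choosing $T$ without regard to the nodes that will have to be crossed later. We leave open whether the two arborescences can be chosen jointly so as to achieve ratio 2 on all instances.

## References

[1] F. Boesch and R. Tindell, Robbins's theorem for mixed multigraphs, *American Mathematical Monthly*, **87** (1980), pp. 716–719.

[2] V. Cohen-Addad, M. Drygala, N. Klein, and O. Svensson, A strong linear programming relaxation for weighted tree augmentation, arXiv:2603.29582 (2026).

[3] J. Edmonds, Optimum branchings, *Journal of Research of the National Bureau of Standards*, **71B** (1967), pp. 233–240.

[4] G. N. Frederickson and J. JáJá, Approximation algorithms for several graph augmentation problems, *SIAM Journal on Computing*, **10** (1981), pp. 270–283.

[5] D. R. Fulkerson, Packing rooted directed cuts in a weighted directed graph, *Mathematical Programming*, **6** (1974), pp. 1–13.

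[6] M. Hajiaghayi and C. Yun, Breaking long-standing barriers for minimum strongly connected spanning subgraphs, arXiv:2611.35563 (2026).

[7] R. Jaberi, Twinless articulation points and some related problems, arXiv:1912.11799 (2019).

[8] S. Khanna, J. Naor, and F. B. Shepherd, Directed network design with orientation constraints, *SIAM Journal on Discrete Mathematics*, **19** (2005), pp. 245–257. Preliminary version in SODA 2000.

[9] S. Khuller and R. Thurimella, Approximation algorithms for graph augmentation, *Journal of Algorithms*, **14** (1993), pp. 214–225.

[10] M. Singh and L. A. Végh, Approximating minimum cost connectivity orientation and augmentation, *SIAM Journal on Computing*, **47** (2018), pp. 270–293.

[11] V. Traub and R. Zenklusen, Local search for weighted tree augmentation and Steiner tree, *Proceedings of the 33rd Annual ACM-SIAM Symposium on Discrete Algorithms* (2022).
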